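# Minimum Cost Back-Edge Feedback Selection in Hierarchical Networks: The Approximation Threshold Is Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum cost feedback selection for structured systems with dedicated inputs and outputs, a back-edge feedback structure and a hierarchical topology. Joshi, Moothedath and Chaporkar solved this problem in polynomial time when the $n\times n$ state matrix has generic rank $n$. We determine its approximability without this rank assumption. For every $\epsilon>0$, the problem is NP-hard to approximate within $2-\epsilon$, even when the generic rank is $n-1$, the network has two layers and all feasible feedback edges have unit cost. Ratio 2 is attainable in polynomial time, so the bound is tight. We then consider the largest generic rank $d$ of the coupling between a strongly connected component and its parent. For $d=1$ we give an exact polynomial time algorithm, for any depth and any rank of the state matrix. For $d=2$ the problem is APX-hard, and for large fixed $d$ it is NP-hard within $2-O(\log\log d/\log d)$. For two-layer networks we also locate the lower order term. Ratio $2-\Omega(1/\log n)$ is attainable in quasi-polynomial time, whereas $2-1/\log^{1-\epsilon}n$ is not, unless NP has quasi-polynomial time algorithms.

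## I. Introduction

In a large dynamical network, each connection from a sensor to an actuator has a price, and often only the zero pattern of the system matrices is known. This leads to the problem of finding a cheapest feedback pattern that leaves no structurally fixed modes, and hence permits arbitrary pole-placement. Such a pattern must meet a connectivity condition and a matching condition [3].

The problem is at least as hard as set cover [2], even for dedicated inputs and outputs [1], so attention has turned to special topologies. Irreducible systems are tractable [4]. Moothedath, Chaporkar and Belur [2] considered systems whose strongly connected components (SCCs) form a line. They gave an exact algorithm for state matrices of full generic rank and a 2-approximation otherwise. Joshi, Moothedath and Chaporkar [1] considered *hierarchical networks*, whose SCCs form an arborescence, with dedicated inputs and outputs and back-edge feedback. Their dynamic program is exact under the same rank assumption [1, Theorem 8].

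Full generic rank makes the matching condition vacuous. It also holds in the hardness constructions of [1] and [2], where the difficulty comes from connectivity alone. In a hierarchical network each condition can be met optimally on its own. To our knowledge, no hardness result was known for meeting both. We show that, in the worst case, no polynomial time algorithm improves by a constant on treating them separately, unless P = NP.

**Table I.** Polynomial time approximability for hierarchical networks with dedicated inputs and outputs and back-edge feedback.

| Restriction | Attainable ratio | NP-hard ratio |
|---|---|---|
| Generic rank $n$ | 1 [1] | – |
| Generic rank $n-1$, or arbitrary | 2 | $2-\epsilon$ |
| Coupling rank 1 | 1 | – |
| Coupling rank 2 | 2 ($3/2$ for two layers) | some constant above 1 |
| Large fixed coupling rank $d$ | 2 ($2-1/d$ for two layers) | $2-O(\log\log d/\log d)$ |

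For this class of systems, our contributions are the following.

- We prove $(2-\epsilon)$-inapproximability for two layers, unit costs and generic rank $n-1$, with quantitative versions in $d$ and $n$ (Theorem 1). The method of [2] gives the matching ratio 2 (Theorem 3).
- We remove the rank assumption from [1, Theorem 8] when the coupling rank is one (Theorem 4), and show that coupling rank two is APX-hard (Theorem 2).
- If there are two layers, or if only the root SCC is rank deficient, we obtain ratio $2-1/d$ in polynomial time and $2-\Omega(1/\log n)$ in quasi-polynomial time (Theorem 5). The exponent of $\log n$ is optimal unless NP has quasi-polynomial time algorithms.

**Remark 1.** Our lower bound passes through paths that collect many colours in an acyclic digraph. Couëtoux, Nakache and Vaxès [5] used self-composition to rule out constant ratios for that problem, and we do not claim the constant-gap form of Lemma 4 as new. We prove the lemma because we need exact covers together with bounds on size and colour frequency. Its proof combines complementary sets, as in [7], [8], with recursion, as in [5], [6]. Chekuri, Rohwedder, Singer, Vondrák and Zenklusen [9] proved nearly logarithmic hardness for submodular maximization over perfect matchings, and reduced that problem to orienteering. Lemma 6(ii) is a reduction of the same kind that also preserves a linear cost.

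Section II formulates the problem and Section III collects preliminaries. Section IV proves the lower bounds. Section V reformulates the problem as a cycle cover problem with penalties. Section VI gives approximation algorithms, Section VII treats two special cases, and Section VIII concludes.

## II. Problem Formulation

Consider $\dot x=Ax+Bu$, $y=Cx$ with $n$ states and zero patterns $\bar A,\bar B,\bar C$. Inputs and outputs are *dedicated*: each column of $\bar B$ and each row of $\bar C$ has exactly one free entry $\star$. Feeding output $y_j$ to input $u_i$ costs $P_{ij}$, a nonnegative rational or $\infty$. A feedback pattern $\bar K$ costs $P(\bar K)=\sum_{\bar K_{ij}=\star}P_{ij}$. It leaves *no structurally fixed modes* (SFMs) if, for some realization $(A,B,C)$, no eigenvalue is common to all matrices $A+BKC$ with $K$ of pattern $\bar K$.

**Problem 1.** Find a pattern $\bar K$ of minimum cost that leaves no SFMs.

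We assume that the minimum, denoted OPT, is finite. The state digraph $\mathcal D(\bar A)$ has an edge $x_j\to x_i$ whenever $\bar A_{ij}=\star$. The following two assumptions from [1] hold throughout.

**Assumption 1 (back-edge feedback).** If $P_{ij}<\infty$, then the state actuated by $u_i$ equals or reaches in $\mathcal D(\bar A)$ the state sensed by $y_j$.

**Assumption 2 (hierarchical network).** Contracting the SCCs of $\mathcal D(\bar A)$ gives a tree $\mathcal T$ directed away from a root $\rho$.

A *layer* consists of the nodes of $\mathcal T$ at a given distance from $\rho$. The *generic rank* of a pattern is the largest number of $\star$ entries in distinct rows and columns. Thus $\bar A$ has generic rank $n$ exactly when the state bipartite graph of [1] has a perfect matching. An SCC is *rank deficient* if its diagonal block of $\bar A$ does not have full generic rank.

**Definition 1.** The *coupling rank* $d$ is the largest generic rank of a block of $\bar A$ that holds the edges from an SCC to one of its children. If there is only one SCC, set $d=1$.

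## III. Notations, Preliminaries and Existing Results

Logarithms are to base two, and $a_+=\max(a,0)$. The closed-loop digraph adds to $\mathcal D(\bar A)$ the inputs, the outputs, their edges to and from states, and the selected feedback edges.

**Proposition 1** [3, Theorem 4]**.** A pattern leaves no SFMs if and only if, in the closed-loop digraph,

(a) every state belongs to an SCC containing a feedback edge, and

(b) some family of vertex-disjoint cycles contains all states.

We regard a feedback edge $(y_j,u_i)$ of finite cost as a *link* $e$ of cost $c(e)=P_{ij}$. Its tail is the state sensed by $y_j$ and its head is the state actuated by $u_i$. Among parallel links we keep only a cheapest one. An *arc* is a link or a state edge, and state edges cost zero.

A *cycle cover* of a set of states consists of arcs within that set, one entering and one leaving each state. Cycle covers are the perfect matchings of the bipartite multigraph that joins tails to heads. A cheapest one can therefore be found in polynomial time, even with negative arc costs.

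For a node $v$ of $\mathcal T$, let $\mathcal T_v$ be its subtree, $X_v$ the set of states in that subtree, and $L_v$ the set of links with tail in $X_v$. A link goes from an SCC to that SCC or to an ancestor. It *covers* the nodes of the tree path between the two, including both ends. Two facts follow directly:

- Every arc entering $X_v$ is a state edge from the parent of $v$ to $v$.
- Every arc leaving $X_v$ is a link that covers $v$, and every link that covers $v$ lies in $L_v$.

**Lemma 1.** A set $K$ of links leaves no SFMs if and only if it covers every node of $\mathcal T$ and contains the links of a cycle cover of all states.

*Proof.* Each input has one out-neighbour and each output has one in-neighbour. Hence (b) is equivalent to the cycle cover condition.

A link covering $v$ lies on a closed walk through all states of $v$, so covering every node implies (a). Conversely, suppose a closed walk contains a link and a state of $v$. If it leaves $X_v$, it does so by a link covering $v$. If it stays in the SCC $v$, its link covers $v$. Otherwise it returns to $v$ from a proper descendant, again by a link covering $v$. ∎

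**Remark 2.** Lemma 1 needs Assumption 2. Take states $a,a',b,b',x$ with self-loops, state edges $a\to b$, $a'\to b'$, $a'\to b$, $a\to x\to b'$, and links $b\to a$, $b'\to a'$. The two links together satisfy (a) at $x$, but neither does so alone. Thus the set cover description in [1, Theorem 6] fails for general back-edge structures. We do not use it, and the next result is unaffected.

**Proposition 2** [1, Algorithm 6 and proof of Theorem 8]**.** For every node $v$, a cheapest set of links covering $\mathcal T_v$ can be computed in polynomial time.

The next proposition is a standard consequence of the PCP and parallel repetition theorems [10], [11]; see [8, Section 2].

**Proposition 3.** There are absolute constants $\xi,\beta>0$ with the following properties.

(i) Consider formulas with three distinct variables per clause and five occurrences per variable. It is NP-hard to distinguish satisfiable ones from those in which every assignment violates at least a fraction $\xi$ of the clauses.

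(ii) From a 3-CNF formula $\varphi$ of size $\nu\ge2$ and an integer $r\ge1$, one can construct in time $\nu^{O(r)}$ a bipartite multigraph $(U,W,E)$ without isolated vertices, a set $\Sigma$ of size $7^r$, and maps $\pi_e:\Sigma\to\mathbb F_2^r$ for $e\in E$. A *labeling* assigns $\sigma_u\in\Sigma$ to each $u\in U$ and $\tau_w\in\mathbb F_2^r$ to each $w\in W$. It *satisfies* $e=(u,w)$ if $\pi_e(\sigma_u)=\tau_w$. If $\varphi$ is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a fraction $2^{-\beta r}$ of the edges.

**Proposition 4** [12]**.** Let a digraph with $n^{O(1)}$ vertices have nonnegative integer arc lengths. Let $f$ be a monotone submodular function on its vertex sets, with $f(\emptyset)=0$ and integer values at most $n^{O(1)}$. Given two vertices and a budget, one can find in quasi-polynomial time a walk between them within the budget whose $f$-value is at least $1/\alpha$ times the best possible. Here $\alpha=O(\log n)$, and we take $\alpha$ to be an integer.

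## IV. Complexity of Feedback Selection in Hierarchical Networks

Call an instance of Problem 1 *basic* if it has two layers, all links cost 1, $\bar A$ has generic rank $n-1$, and only the root SCC is rank deficient. All our lower bounds hold for basic instances.

A *coloured DAG* is an acyclic multigraph $G$ with a source $s$, a different sink $t$ reachable from $s$, and a colouring of its arcs that uses each of the colours $1,\dots,N$. Its *frequency* is the largest number of arcs of one colour. A *route* is an $s$–$t$ path. A route $Q$ has $|Q|$ arcs and $\kappa(Q)$ distinct colours.

> **Algorithm 1: Reducing a coloured DAG to an instance of Problem 1**
>
> 1. Create a state $x_v$ for each vertex $v$, identifying $x_t$ with $x_s$. Let $S_0$ be the set of these states.
> 2. Create a state $x_a$ for each arc $a$. Let $S_i$ be the set of those whose arc has colour $i$.
> 3. For $i=0,\dots,N$, create states $g_i$ and $z_i$. Join $g_i$ in both directions to each state of $S_i\cup\{z_i\}$.
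> 4. Put a self-loop on every state of $S_0\cup\dots\cup S_N$ except $x_s$.
> 5. Give each $x_v$ a dedicated input and each $x_a$ a dedicated output.
> 6. For each arc $a=(v,w)$, add the state edge $x_v\to x_a$ and allow the link $x_a\to x_w$ at cost 1. All other feedback costs are $\infty$.

The hub $g_i$ makes its star strongly connected. The pendant state $z_i$ prevents a cycle cover from using the hub as a shortcut.

**Lemma 2.** Algorithm 1 produces a basic instance whose coupling rank is at most the frequency of $G$. Its optimum is
$$\mathrm{OPT}=N+\min_{\text{routes }Q}\bigl(|Q|-\kappa(Q)\bigr).\tag{1}$$

*Proof.* The SCCs are the $N+1$ stars. Star 0 is the root and the others are its children. Exactly $|S_i|$ state edges enter star $i\ge1$, which bounds the coupling rank. Every link goes from a child to the root, so Assumption 1 holds.

The self-loops and the 2-cycles on $\{g_i,z_i\}$ cover all states except $x_s$. Hence no child is rank deficient and the generic rank is at least $n-1$. In $\mathcal D(\bar A)$, both $x_s$ and $z_0$ have $g_0$ as their only in-neighbour. The generic rank is therefore exactly $n-1$.

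Every cycle cover contains the 2-cycle on $\{g_i,z_i\}$, since $z_i$ has no other neighbour. The cycle through $x_s$ thus avoids all hubs and consists of steps $x_v\to x_a\to x_w$ with $a=(v,w)$. These steps trace a route $Q$ and use $|Q|$ links, which cover exactly $\kappa(Q)$ children. Each other child needs one further link. By Lemma 1, this proves "$\ge$" in (1).

Conversely, the cycle of any route extends to a cycle cover by the 2-cycles and self-loops. Adding one link for each missed colour covers every node. This proves "$\le$". ∎

*Illustrative example.* Let $G$ have two arcs from $s$ to $v$, of colours 1 and 2, and one arc from $v$ to $t$, of colour 1. Each of (a) and (b) alone costs 2. The route with both colours meets both conditions at cost 2, whereas the other route forces a third link.

We now construct DAGs in which it is hard to tell whether some route has no repeated colour or every route consists almost entirely of repetitions. The analysis uses one inequality.

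**Lemma 3.** Let $\theta\ge1$, $\theta'=\theta+1/8$ and $0\le q\le\theta$. Let $Y$ be a random variable that is symmetric about zero, with $\mathbb E Y^2\ge q/2$. Then
$$\mathbb E\Bigl(1-\frac{q+Y}{\theta}\Bigr)_+^2\ \ge\ \Bigl(1-\frac q{\theta'}\Bigr)^2 .$$

*Proof.* Put $b=\theta-q\ge0$. For $y\ge0$,
$$\tfrac12\bigl[(b+y)^2+(b-y)_+^2\bigr]\ge b^2+y^2/2.$$
Indeed, the left side is $b^2+y^2$ if $y\le b$, and $b^2/2+by+y^2/2$ otherwise. By symmetry, $\mathbb E(b-Y)_+^2\ge b^2+q/4$. On the other hand,
$$\theta^2\Bigl(1-\frac q{\theta'}\Bigr)^2=\Bigl(b+\frac q{8\theta'}\Bigr)^2=b^2+\frac q4\Bigl(\frac b{\theta'}+\frac q{16\theta'^2}\Bigr)\le b^2+\frac q4,$$
because $b+q\le\theta'$. Divide by $\theta^2$. ∎

**Lemma 4.** From a 3-CNF formula $\varphi$ of size $\nu\ge2$ and an integer $h\ge2$, one can construct in time $\nu^{O(h\log h)}$ a coloured DAG with $N$ colours and frequency $2^{O(h\log h)}$ such that:

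(i) every route has exactly $N$ arcs;

(ii) if $\varphi$ is satisfiable, some route has all $N$ colours;

(iii) otherwise every route has at most $17N/h$ colours.

*Proof.* Apply Proposition 3(ii) with $r=\lceil4\beta^{-1}\log h\rceil$, so that $2^{-\beta r}\le h^{-4}$. Let $\mathcal F$ be the set of the $2^{r+1}$ affine maps $\psi:\mathbb F_2^r\to\mathbb F_2$.

**Construction.** The DAG $G_1$ has colour set $E\times\mathcal F$, of size $N_1=2^{r+1}|E|$. It is a series of blocks, one for each vertex of $U\cup W$. A block consists of parallel paths, one for each label of its vertex:

- The path for label $\sigma$ of $u\in U$ has one arc of each colour $(e,\psi)$ with $e$ incident to $u$ and $\psi(\pi_e(\sigma))=0$.
- The path for label $\tau$ of $w\in W$ has one arc of each colour $(e,\psi)$ with $e$ incident to $w$ and $\psi(\tau)=1$.

Routes of $G_1$ correspond to labelings. Exactly half of $\mathcal F$ vanishes at any given point, so every route has $2|E|\cdot2^r=N_1$ arcs. A colour $(e,\psi)$ with $e=(u,w)$ occurs in the block of $u$ if $\psi=0$, and in the block of $w$ otherwise. It occurs at most $7^r+2^r\le9^r$ times in all. The route of a labeling that satisfies every edge has each colour exactly once.

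Let $G_0$ be a single arc. Obtain $G_{j+1}$ from $G_1$ by replacing each arc of colour $(e,\psi)$ with a copy of $G_j$, in which each colour $i$ is renamed $(e,\psi,i)$. We output $G_h$. It has $N=N_1^h$ colours, frequency at most $9^{rh}$ and size $\nu^{O(rh)}$. Statements (i) and (ii) follow by induction on $j$.

For (iii), let $\varphi$ be unsatisfiable and put $\theta_j=1+j/8$. We claim that, for $0\le j\le h$ and every integer $q\ge0$, any $q$ routes of $G_j$, with repetitions allowed, together miss at least a fraction
$$\Bigl(1-\frac q{\theta_j}\Bigr)_+^2-\frac j{h^2}\tag{2}$$
of its colours.

**Base step.** For $j=0$, expression (2) is 1 if $q=0$ and 0 otherwise.

**Induction step.** Take $q$ routes of $G_{j+1}$, where $j<h$. The claim is trivial if $q=0$ or $q\ge\theta_{j+1}$. Otherwise $1\le q\le\theta_j\le h$, since $q$ and $\theta_{j+1}$ are multiples of $1/8$.

The routes project to $q$ routes of $G_1$. Let $q_{e,\psi}$ be the total number of times these traverse an arc of colour $(e,\psi)$. Each traversal is a route through a copy of $G_j$. By induction, the missed fraction of the colours $(e,\psi,\cdot)$ is at least
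$$\Bigl(1-\frac{q_{e,\psi}}{\theta_j}\Bigr)_+^2-\frac j{h^2}.\tag{3}$$

For an edge $e=(u,w)$, let $\sigma_1,\dots,\sigma_q$ and $\tau_1,\dots,\tau_q$ be the labels that the projected routes give to $u$ and $w$. Call $e$ *agreeing* if $\pi_e(\sigma_i)=\tau_{i'}$ for some $i,i'$. If every vertex independently picks one of its $q$ labels at random, each agreeing edge is satisfied with probability at least $q^{-2}$. The fraction of agreeing edges is therefore at most $q^2h^{-4}\le h^{-2}$.

Fix an edge $e$ that is not agreeing, and set
$$\omega(\tau)=|\{i:\pi_e(\sigma_i)=\tau\}|-|\{i:\tau_i=\tau\}|.$$
The two counts are never both positive, so $\sum_\tau|\omega(\tau)|=2q$. By the construction of the blocks,
$$q_{e,\psi}=q+Y,\qquad Y=\frac12\sum_\tau\omega(\tau)(-1)^{\psi(\tau)}.$$
Choose $\psi$ uniformly from $\mathcal F$. Replacing $\psi$ by $\psi+1$ negates $Y$, so $Y$ is symmetric. The values of $\psi$ at two distinct points are independent uniform bits. Since $\omega$ is integer valued,
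$$\mathbb E Y^2=\frac14\sum_\tau\omega(\tau)^2\ge\frac14\sum_\tau|\omega(\tau)|=\frac q2 .$$
By Lemma 3, the first term of (3) has mean at least $(1-q/\theta_{j+1})^2$ over $\psi$. For agreeing edges that term is nonnegative. The overall missed fraction is thus at least
$$(1-h^{-2})\Bigl(1-\frac q{\theta_{j+1}}\Bigr)^2-\frac j{h^2}\ \ge\ \Bigl(1-\frac q{\theta_{j+1}}\Bigr)^2-\frac{j+1}{h^2}.$$
This proves the claim.

Finally take $j=h$ and $q=1$. One route has at most a fraction $2/\theta_h+1/h\le17/h$ of the colours. ∎

**Theorem 1.** Under Assumptions 1 and 2, the following hold for Problem 1, even on basic instances.

(i) For every $\epsilon\in(0,1)$, approximation within $2-\epsilon$ is NP-hard.

(ii) There is an absolute constant $\gamma$ such that, for every sufficiently large fixed $d$, approximation within $2-\gamma\log\log d/\log d$ is NP-hard when the coupling rank is at most $d$.

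(iii) For every $\epsilon\in(0,1)$, no deterministic quasi-polynomial time algorithm has ratio $2-1/\log^{1-\epsilon}n$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}n})$.

*Proof.* Apply Algorithm 1 to the DAG of Lemma 4. By (1), $\mathrm{OPT}=2N-\max_Q\kappa(Q)$. This equals $N$ if $\varphi$ is satisfiable, and is at least $(2-17/h)N$ otherwise. Any ratio below $2-17/h$ therefore decides satisfiability.

**(i)** Take a constant $h>17/\epsilon$. The reduction runs in polynomial time.

**(ii)** The coupling rank is at most $2^{\gamma_0h\log h}$ for an absolute constant $\gamma_0\ge1$. This is at most $d$ for the constant $h=\lfloor\log d/(\gamma_0\log\log d)\rfloor$. For large $d$, the value $\gamma=18\gamma_0$ suffices.

**(iii)** Take $h=\lceil(\log\nu)^{2/\epsilon}\rceil$. The reduction runs in quasi-polynomial time. For large $\nu$ we have $\log n=O(h\log h\log\nu)\le h^{1+\epsilon}$, and hence $\log^{1-\epsilon}n\le h^{1-\epsilon^2}<h/17$. ∎

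For coupling rank two we use paths with forbidden pairs, an idea from [13].

**Theorem 2.** Under Assumptions 1 and 2, approximating Problem 1 within any ratio below $1+\xi/9$ is NP-hard, even on basic instances of coupling rank at most two.

*Proof.* Take a formula with $k$ clauses as in Proposition 3(i). Introduce one colour for each literal occurrence and one for each pair of complementary occurrences. An occurrence belongs to at most four such pairs, so $N\le3k+6k=9k$.

Place one block per clause in series. A block has three parallel paths, one per occurrence. The path has one arc with the colour of the occurrence and one arc for each pair containing it. The frequency is at most two.

A route $Q$ chooses one occurrence per clause, and $|Q|-\kappa(Q)$ is the number of complementary pairs chosen. If the formula is satisfiable, this number can be zero, so $\mathrm{OPT}=N$ by (1). For any route, discarding one occurrence from each chosen pair leaves a consistent set of literals. Hence some assignment violates at most $|Q|-\kappa(Q)$ clauses. In the negative case of Proposition 3(i), this gives $\mathrm{OPT}\ge N+\xi k\ge(1+\xi/9)N$. ∎

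## V. Reformulating Feedback Selection as a Cycle Cover Problem with Penalties

In (1), a cycle cover pays for each child that it fails to enter. We now show that a formula of this kind holds at every depth.

Call a node $w$ *closable* if $X_w$ has a cycle cover. The root is closable because OPT is finite. For closable $w$, consider the sets $K\subseteq L_w$ that contain the links of a cycle cover of $X_w$, and define:

- $Z(w)$, the least cost of such a set that covers $\mathcal T_w$;
- $\Phi(w)$, the least cost of such a set that covers $\mathcal T_w\setminus\{w\}$.

By Lemma 1, $\mathrm{OPT}=Z(\rho)$. The *penalty* of $w$ is $\lambda(w)=Z(w)-\Phi(w)$ if $w$ is closable, and zero otherwise. One additional link suffices to cover $w$, so
$$0\le\lambda(w)\le\min\{c(e):e\text{ covers }w\}.\tag{4}$$

Let $M$ be a cycle cover of $X_w$ and let $v$ be a proper descendant of $w$. Write $k_v(M)$ for the number of arcs of $M$ entering $X_v$. It equals the number leaving $X_v$, and it is at most $d$. Define
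$$F_w(M)=c(M)+\sum_{v\in\mathcal T_w\setminus\{w\}:\ k_v(M)=0}\lambda(v).$$

**Lemma 5.** For closable $w$, $\Phi(w)=\min_MF_w(M)$, where $M$ ranges over the cycle covers of $X_w$. Given $M$ and sets attaining $Z(v)$ for the closable proper descendants $v$, one can construct in polynomial time a set feasible for $\Phi(w)$ of cost at most $F_w(M)$.

*Proof.* We use induction on the height of $\mathcal T_w$. Given $M$, let $H$ be the set of topmost proper descendants $v$ with $k_v(M)=0$. It is empty if $w$ is a leaf. For $v\in H$, the restriction $M_v$ of $M$ to $X_v$ is a cycle cover, so $v$ is closable. Let $M_0$ be the rest of $M$. Then
$$F_w(M)=c(M_0)+\sum_{v\in H}\bigl(\lambda(v)+F_v(M_v)\bigr)\ \ge\ c(M_0)+\sum_{v\in H}Z(v)\tag{5}$$
by induction. Replacing each $M_v$ by a minimizer of $F_v$ preserves $H$ and $M_0$ and gives equality.

Let $u\ne w$ be a node of $\mathcal T_w$ outside the subtrees rooted in $H$. Then $k_u(M)\ge1$, so a link of $M$ leaves $X_u$ and covers $u$. This link is in $M_0$, since links of $M_v$ cover only nodes of $\mathcal T_v$. Hence the links of $M_0$, together with sets attaining $Z(v)$ for $v\in H$, are feasible for $\Phi(w)$. By (5) they cost at most $F_w(M)$.

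Conversely, let $K$ attain $\Phi(w)$ and let $M$ be a cycle cover whose links lie in $K$. For $v\in H$, the set $K\cap L_v$ is feasible for $Z(v)$. These sets are disjoint from each other and from $M_0$. Thus $\Phi(w)\ge c(M_0)+\sum_{v\in H}Z(v)$. The right side is a value of $F_w$, by the equality case of (5). ∎

Let a superscript $e$ refer to the instance in which link $e$ has cost zero. A set is feasible for $Z(w)$ exactly when it is feasible for $\Phi(w)$ and contains a link covering $w$. Therefore
$$Z(w)=\min_{e\text{ covers }w}\bigl(c(e)+\Phi^e(w)\bigr).\tag{6}$$
Suppose $e$ covers $w$ and $v$ is a proper descendant of $w$. If $e\in L_v$, then $e$ also covers $v$. Otherwise $e$ plays no role in the subproblems at $v$. With (4), this gives
$$\lambda^e(v)=\begin{cases}0,&e\in L_v,\\ \lambda(v),&e\notin L_v.\end{cases}\tag{7}$$

## VI. Approximation Algorithms for Hierarchical Networks

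The first result applies to trees the method used for lines in [2].

**Theorem 3.** Under Assumptions 1 and 2, Problem 1 has a polynomial time 2-approximation. No smaller constant ratio is possible unless P = NP.

*Proof.* Take the union of the links of a cheapest cycle cover and a cheapest set covering $\mathcal T$ (Proposition 2). By Lemma 1, each part costs at most OPT and the union is feasible. Optimality of the ratio is Theorem 1(i). ∎

For the special cases in Section VII, we need to minimize $F_w$ approximately.

**Lemma 6.** Let $w$ be closable. Suppose the penalties of its proper descendants are known, and let $\Lambda$ be their sum. One can find a cycle cover $M$ of $X_w$ with
$$F_w(M)\le\Phi(w)+(1-\delta)\Lambda$$

(i) in polynomial time for $\delta=1/d$;

(ii) in quasi-polynomial time for $\delta=1/(\alpha+1)=\Omega(1/\log n)$, if all link costs are integers at most $n^3$.

*Proof.* **(i)** Minimize $c(M)+\sum_v\lambda(v)\bigl(1-k_v(M)/d\bigr)$. Up to a constant, this is a minimum cost cycle cover problem in which each state edge entering $X_v$ costs $-\lambda(v)/d$. Since $0\le k_v(M)\le d$, the objective lies between $F_w(M)$ and $F_w(M)+(1-1/d)\Lambda$. Now apply Lemma 5.

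**(ii)** Put $R(M)=\sum_{v:\,k_v(M)\ge1}\lambda(v)$, so that $F_w=c+\Lambda-R$. Starting from any cycle cover, we repeatedly decrease the potential
$$\Psi(M)=(\alpha+1)c(M)-\alpha R(M).$$
By (4), $\Psi$ is a polynomially bounded integer. Hence there are polynomially many steps.

**Finding a step.** For each $v$ with $k_v(M)\ge1$, mark one arc of $M$ entering $X_v$. Give every arc $a$ the weight $\tilde c(a)=(\alpha+1)c(a)$, reduced by $\alpha\lambda(v)$ if $a$ is marked for $v$. Then $\tilde c(M)=\Psi(M)$. For an arc set $S$, let $f(S)$ be the sum of $\lambda(v)$ over the nodes $v$ such that $k_v(M)=0$ and some arc of $S$ enters $X_v$. The function $f$ is monotone and submodular.

In the bipartite multigraph, orient the edges of $M$ one way and the other edges the opposite way. Give edges of $M$ length $-\tilde c$ and the others length $\tilde c$. The simple directed cycles $\Gamma$ are the $M$-alternating cycles, and their lengths are $\ell(\Gamma)=\tilde c(M\triangle\Gamma)-\tilde c(M)$. The value $R(M\triangle\Gamma)$ includes the penalties of all surviving marked arcs as well as $f(\Gamma)$. Hence
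$$\Psi(M\triangle\Gamma)\le\Psi(M)+\ell(\Gamma)-\alpha f(\Gamma).$$
It thus suffices to find $\Gamma$ with $\ell(\Gamma)<\alpha f(\Gamma)$.

A negative cycle has this property. If there is none, shortest path potentials make all lengths nonnegative integers without changing the length of any closed walk. Subdivide the edges so that $f$ becomes a function of vertex sets. Apply Proposition 4 to closed walks from every vertex, with every budget in $\{0,\dots,\Lambda\}$.

Suppose a returned walk $J$ has $\ell(J)<\alpha f(J)$. Decompose it into simple cycles. Their lengths sum to $\ell(J)$ and their $f$-values sum to at least $f(J)$, so one of them gives a step. If no returned walk has this property, stop.

**Quality at termination.** Every simple cycle now satisfies $\ell(\Gamma)\ge f(\Gamma)$. Otherwise the call from a vertex of $\Gamma$ with budget $\ell(\Gamma)$ would return a walk $J$ with $\ell(J)\le\ell(\Gamma)<f(\Gamma)\le\alpha f(J)$.

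Let $M^\star$ minimize $F_w$. Summing over the cycles of $M\triangle M^\star$ gives
$$(\alpha+1)c(M^\star)-\Psi(M)\ \ge\ \tilde c(M^\star)-\tilde c(M)\ \ge\ f(M^\star)\ \ge\ R(M^\star)-R(M).$$
This rearranges to $c(M)-R(M)\le c(M^\star)-\delta R(M^\star)$. Adding $\Lambda$ yields
$$F_w(M)\le F_w(M^\star)+(1-\delta)R(M^\star)\le\Phi(w)+(1-\delta)\Lambda.\qquad∎$$

## VII. Special Cases

### A. Coupling rank one

The coupling rank is one if every non-root SCC receives its parent's influence through a single state, or from a single state. This includes every hierarchical network that is radial, meaning that its state digraph is a tree when directions and self-loops are ignored. For $d=1$, Lemma 6(i) is exact.

> **Algorithm 2: Solving Problem 1 for coupling rank one**
>
> For each closable node $w$, from the leaves upwards:
> 1. Compute $\Phi(w)$ by Lemma 6(i).
> 2. For each link $e$ covering $w$, compute $\Phi^e(w)$ by Lemma 6(i), using the penalties (7).
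> 3. Compute $Z(w)$ by (6) and set $\lambda(w)=Z(w)-\Phi(w)$.
> 4. Store link sets attaining these values.
>
> Return the set attaining $Z(\rho)$.

**Theorem 4.** Under Assumptions 1 and 2, if the coupling rank is one, Algorithm 2 solves Problem 1 exactly in polynomial time. The depth of $\mathcal T$ and the generic rank of $\bar A$ are arbitrary.

*Proof.* Closability is a perfect matching test. When $w$ is processed, the penalties of all its proper descendants are known. Lemmas 5 and 6(i) and equation (6) show that the values computed at $w$ are correct.

Lemma 5 constructs the sets for $\Phi(w)$ and $\Phi^e(w)$. For the latter it needs sets attaining $Z^e(v)$ at the closable proper descendants $v$. If $e\notin L_v$, use the stored set for $Z(v)$. Otherwise $e$ covers $v$, and we add $e$ to the stored set for $\Phi^e(v)$. The set for $Z(w)$ is that for $\Phi^e(w)$ together with the minimizing link $e$ in (6).

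There are at most $n$ nodes and $n^2$ links, so $O(n^3)$ matching problems are solved. Every stored number is the cost of a link set or a difference of two such costs, and so has polynomial size. ∎

By Theorem 2, the bound on the coupling rank cannot be raised unless P = NP.

### B. Two layers, or rank deficiency only at the root

**Theorem 5.** Let Assumptions 1 and 2 hold. Suppose that the network has at most two layers, or that no SCC other than the root is rank deficient. Then Problem 1 can be approximated

(i) within $2-1/d$ in polynomial time, and

(ii) within $2-\Omega(1/\log n)$ in quasi-polynomial time.

*Proof.* We first show that the penalties and the sets attaining $Z(v)$ can be computed in polynomial time for $v\ne\rho$, and that
$$\Lambda=\sum_{v\ne\rho}\lambda(v)\le\mathrm{OPT}.\tag{8}$$

With two layers, every $v\ne\rho$ is a leaf and $F_v=c$. Minimum cost cycle covers and (6) then give the required values and sets. No link covers two leaves, so (4) implies (8).

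In the second case, for every $v\ne\rho$ the set $X_v$ has a cycle cover made of state edges. Hence $Z(v)$ is the least cost of covering $\mathcal T_v$, which Proposition 2 computes. No link covers nodes in two sibling subtrees, so $\Phi(v)$ is the sum of $Z$ over the children of $v$. The sum in (8) therefore telescopes to the sum of $Z$ over the children of $\rho$, which is at most OPT.

Setting a link cost to zero preserves the hypotheses and does not increase OPT. For each link $e$ covering $\rho$, apply Lemmas 6 and 5 at $\rho$ in the instance where $e$ is free, and then add $e$. Return the cheapest result. For the link attaining (6), the cost is at most
$$c(e)+\Phi^e(\rho)+(1-\delta)\Lambda^e\le(2-\delta)\,\mathrm{OPT}.$$
Taking $\delta=1/d$ proves (i).

For (ii) we first round the costs. Let $D\in[\mathrm{OPT},2\,\mathrm{OPT}]$ be the cost found by Theorem 3. If $D=0$, we are done. Otherwise delete the links that cost more than $D$, and round the other costs up to multiples of $D/n^3$. In this unit the costs are integers at most $n^3$. By Lemma 1, some optimal solution has at most $2n$ links, so rounding multiplies the optimum by at most $1+4/n^2$. The resulting ratio is
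$$\Bigl(2-\frac1{\alpha+1}\Bigr)\Bigl(1+\frac4{n^2}\Bigr)=2-\Omega(1/\log n).\qquad∎$$

Basic instances satisfy both alternatives in Theorem 5. Together with Theorem 1(iii), this gives the following.

**Corollary 1.** Assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}n})$. For each class in Theorem 5, deterministic quasi-polynomial time algorithms can attain ratio $2-\Omega(1/\log^{a}n)$ for $a=1$, and for no constant $0<a<1$.

**Remark 3.** The calls to Proposition 4 are the only superpolynomial steps in Theorem 5(ii). Any other algorithm for submodular orienteering can be substituted, with its own ratio $\alpha$ and running time. See [14], [15] for recent work on that problem.

## VIII. Conclusion

For hierarchical networks with dedicated inputs and outputs and back-edge feedback, the rank assumption in [1, Theorem 8] cannot be weakened even by one, unless P = NP. Lowering the generic rank from $n$ to $n-1$ moves the approximation threshold from 1 to 2 (Theorems 1 and 3). The assumption can be removed for coupling rank one (Theorem 4), but not for coupling rank two (Theorem 2). For two layers, or rank deficiency only at the root, the best quasi-polynomial improvement on 2 is roughly $1/\log n$ under the assumption of Corollary 1.

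We have not proved an improvement on ratio 2 for general hierarchical networks with $d\ge2$. The exact threshold for each fixed $d\ge2$ also remains open, even with two layers.
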